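# A Single Round of Bids Approximates the Weighted Matching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that in every graph with nonnegative edge weights a matching of at least half the maximum weight can be found deterministically in linear time. The theorem is due to Preis [10], and simple proofs are known by path growing [3] and by the local ratio method [9][6]. In the proof given here each vertex, in arbitrary order, raises the price of at most one neighbor. The matching returned weighs exactly the sum of the prices, and no matching weighs more than twice this sum. The proof needs no paths, no second matching, no induction and no charging of rejected edges.

**Keywords.** maximum weight matching, linear time approximation, auctions, simple proofs

## 1 Introduction

Let $G=(V,E)$ be a graph with edge weights $w:E\to\mathbb{R}_+$. We write $xy$ for the edge $\{x,y\}$ and $w(F)$ for the total weight of a set $F$ of edges. A *matching* is a set of pairwise disjoint edges, and it *covers* the end vertices of these edges. The weighted matching problem asks for a heaviest matching. An algorithm that always attains at least $c$ times the optimal weight is said to have *performance ratio* $c$. As usual, graphs are given by adjacency lists, and weights are added, subtracted and compared in constant time.

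Preis [10] was the first to reach the ratio $1/2$ in time $O(|E|)$. Duan and Pettie [4] later reached $1-\varepsilon$ in linear time for every fixed $\varepsilon>0$, using scaling and blossoms. For the ratio $1/2$, the simplest proofs we know of are the following two.

Drake and Hougardy [3] grow disjoint paths along heaviest edges, deleting vertices as they go. They bound the optimum by assigning edges to deleted vertices, split the paths into two matchings, and keep the heavier one.

The local ratio algorithm is implicit in [2] and is stated by Paz and Schwartzman [9]. It repeatedly puts an edge of positive weight on a stack and subtracts this weight from the edge and all its neighbors. Then it empties the stack greedily into a matching. Its analysis is either an induction over the successive weight functions or, as in Ghaffari and Wajc [6], a duality argument in which every rejected stack edge is charged to a matching edge.

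Our starting point is instead the greedy auction for bipartite graphs [8][5], in which each buyer bids once for the item that is most profitable at the current prices. Ashlagi et al. [1] apply it to general graphs by making a buyer copy and a seller copy of each vertex. In their online setting this gives the ratio $1/4$. Our upper bound on the optimum is the standard one for this auction, see [1, proof of Theorem 3.3].

What we add is a rule that makes the auction work in general graphs without loss: *a vertex bids only for later vertices, and it deducts its own price from its bid.* Every bid that is not outbid then leaves an edge whose weight equals the sum of its two prices, so the weight of the output can be read off and does not have to be estimated. The price update, taken by itself, is also known. It amounts to keeping only the best edge at the bidder and applying the reduction rule for vertices of degree one [7, Rule 3.2]. We have not seen this combination in the literature. None of the cited results is used in the proofs below.

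## 2 The Single Bid Algorithm

Isolated vertices play no role and are ignored. Number the remaining vertices $1,\dots,n$ in any order. Each vertex $v$ has a *price* $p(v)$, which starts at zero and never falls. The *excess* of an edge $xy$ at the current prices is
$$w(xy)-p(x)-p(y).$$

The algorithm is given in Figure 1. In its turn, the vertex $x$ finds an edge $xy$ of largest excess among those with $y>x$. If this excess is positive, then $x$ *bids* for $y$: it adds the excess to $p(y)$ and is recorded as the latest bidder $b(y)$. A vertex that is outbid does not bid again. Afterwards the vertices are visited in reverse order, and each one that has received a bid and is still uncovered is matched to its last bidder.

**SingleBidAlgorithm** $(G=(V,E),\ w:E\to\mathbb{R}_+)$

```
1  M := ∅,  p(v) := 0 for all v
2  for x := 1 to n do
3      if some edge xy with y > x has positive excess then begin
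4          choose such an edge xy of largest excess
5          p(y) := w(xy) − p(x),  b(y) := x
6      end
7  for y := n downto 1 do
8      if p(y) > 0 and M does not cover y then add {b(y), y} to M
9  return M
```

Figure 1: The Single Bid Algorithm.

The set $M$ is a matching. Indeed, when line 8 adds $\{b(y),y\}$, the vertex $b(y)$ is uncovered as well: it has bid for no vertex other than $y$, and its own turn in line 8 is still to come because $b(y)<y$.

## 3 The algorithm takes linear time

**Theorem 1** *The Single Bid Algorithm stops after $O(|E|)$ steps.*

**Proof.** The first loop reads each adjacency list once. The second loop, with a mark on each covered vertex, takes constant time per vertex, and $n\le 2|E|$. $\square$

## 4 The matching reaches half the optimum

**Theorem 2** *The matching $M$ returned by the Single Bid Algorithm satisfies $w(M^*)\le 2\,w(M)$ for every matching $M^*$ in $G$.*

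**Proof.** Let $p$ denote the final prices and $P$ their sum. Let $d(x)$ be the amount by which $x$ raised a price, with $d(x)=0$ if $x$ did not bid. The numbers $d(x)$ also sum to $P$.

The price of a vertex is final when its turn to bid comes. So by line 5 the last bid for $y$ leaves $w(\{b(y),y\})=p(b(y))+p(y)$. The matching $M$ consists of such edges, and by line 8 it covers every vertex of positive price. Hence
$$w(M)=P.$$

Every edge $xy$ with $x<y$ had excess at most $d(x)$ at the start of the turn of $x$, and prices never fall. Thus $w(xy)\le p(x)+p(y)+d(x)$. Summing over the disjoint edges of $M^*$ gives
$$w(M^*)\le P+P=2\,w(M). \qquad\square$$

## 5 Concluding remarks

The constant in Theorem 2 cannot be improved. On the path $3,1,2,4$ with edge weights $1,\ 1+\varepsilon,\ 1$, where $0<\varepsilon<1$, the algorithm returns only the middle edge, while the optimum is $2$.

The proofs in [3] and [9] are already short, so the simplification is one of structure and saves little in length. Compared with path growing, the graph is never changed, the order of the vertices is irrelevant, and there is nothing to split or average. Compared with local ratio, a step changes one price, an outbid edge is forgotten at once, and the identity $w(M)=P$ replaces the accounting for the stack. Path growing keeps one advantage: it selects its paths by comparisons alone, whereas bids need subtraction.

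Theorems 1 and 2 obtain the result of [3] with a different algorithm. For completeness we also prove it for the Path Growing Algorithm itself. A step of that algorithm takes a non-isolated vertex $x$, puts a heaviest edge $xy$ at $x$ into $M_1$ or $M_2$ in alternation, and deletes $x$. The next step takes $y$ if $y$ still has a neighbor, and any non-isolated vertex otherwise. When no edge is left, the heavier of the two sets is returned. The idea of the following proof is that of Drake and Hougardy, with an invariant in place of their assignment of edges to vertices.

**Theorem 3** (Drake and Hougardy [3]) *In time $O(|E|)$ the Path Growing Algorithm finds a matching of at least half the maximum weight.*

**Proof.** The step that deletes $x$ costs $O(\deg x)$, which gives the time bound. After the edge $xy$ is chosen, $x$ is gone and $y$ is either isolated or deleted next. So only consecutively chosen edges can meet, and $M_1$ and $M_2$ are matchings.

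Let $\nu$ be the maximum weight of a matching in the current graph. Deleting $x$ takes at most one edge from such a matching, and that edge weighs at most $w(xy)$. Hence $\nu+w(M_1)+w(M_2)$ never decreases. It starts at the optimum of $G$ and ends at $w(M_1)+w(M_2)\le 2\max(w(M_1),w(M_2))$. $\square$
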